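# Phase transition in PCA with almost all data missing: The critical sample size can drop by a factor of three!

Claude

*Autonomous unpublished manuscript*

## Abstract

How many incomplete samples are needed before a principal component can be learned? Ipsen and Hansen (2019) predicted that a missing rate $m$ acts by reducing the signal-to-noise ratio from $S$ to $(1-m)S$. We ask how far the resulting critical sample size can be improved. Our model has $N$ Gaussian samples in dimension $D$, one uniformly random signal direction, known isotropic noise, and entries missing completely at random.

For $N/D\to\infty$ and $S=o(D)$ we derive the exact optimal learning curve. It depends on a further parameter, the mean number $d$ of observed entries per sample. For bounded $d$, learning starts strictly earlier than predicted, and as $d\to0$ it starts at one third of the predicted sample size. No estimator gains more than a factor of three when $S=o(D)$, or more than a factor of nine for arbitrary $S$. For fixed $d>0$ and $N/D\ge(\log D)^{13}$, PCA with a nonlinearly transformed diagonal attains the new threshold, while PCA with the diagonal deleted learns nothing below the old one.

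## 1 Introduction

Principal component analysis (PCA) estimates a signal direction $\mathbf a_0\in\mathbb R^D$ from $N$ noisy samples. The quality of an estimate $\hat{\mathbf a}$ is measured by the alignment $R^2=(\hat{\mathbf a}^\top\mathbf a_0)^2$. In high dimension the alignment has a phase transition: with $\alpha=N/D$ and signal-to-noise ratio $S$, it vanishes until $\alpha S^2$ exceeds one (Biehl and Mietzner, 1993).

Ipsen and Hansen (2019) extended the replica calculation to entries missing at rate $m$. With $S(m)=(1-m)S$ they obtained

$$
\langle R^2\rangle=\begin{cases}0&\alpha S(m)^2<1,\\[1mm] \dfrac{\alpha S(m)^2-1}{S(m)+\alpha S(m)^2}&\alpha S(m)^2\ge1.\end{cases}\tag{1}
$$

Their derivation replaces sums over the observed features of a sample by averages, which is natural when each sample has many observed features. We show that when it has few, incomplete data can be more informative than complete data at signal-to-noise ratio $S(m)$, and we determine by how much.

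## 2 Learning from very incomplete data

For fixed $m$, the threshold in Eq. (1) agrees with random matrix theory (Dobriban et al., 2020) and with channel universality (Krzakala et al., 2016; Kunisky, 2024). Even (2026) finds the same rescaling for clustering by low-degree polynomials. His lower bound on the separation requires the number of observed entries per sample to grow with the degree.

With few entries per sample, a standard approach is to delete or rescale the diagonal of the sample covariance matrix. This gives sample size bounds up to constant or logarithmic factors (Cai et al., 2021; Cao et al., 2023). Thresholds for particular spectral methods are known in noiseless matrix completion (Bordenave et al., 2020; Stephan and Zhu, 2024). There the kurtosis of the signal makes recovery harder. Here it will make recovery easier.

The closest result is that of Montanari and Wu (2022), who reduce complete data with diverging aspect ratio to a symmetric spiked matrix. We find that very incomplete data reduce to a symmetric spiked matrix *together with noisy measurements of the squared loadings*. Given these measurements, the problem resembles the inhomogeneous spiked model of Guionnet et al. (2022). Our spectral method adapts the one that Pak et al. (2023) proposed for that model.

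## 3 Extending the learning curve to few entries per sample

Let $\mathbf a_0=\mathbf v/\sqrt D$ with $\mathbf v\sim\mathcal N(0,\mathbf I_D)$. The direction of $\mathbf a_0$ is uniform and its length tends to one. The samples are

$$
\mathbf x_n=\sqrt S\,z_n\mathbf a_0+\mathbf e_n,\qquad z_n\sim\mathcal N(0,1),\quad \mathbf e_n\sim\mathcal N(0,\mathbf I_D),
$$

and each entry is observed with probability $p=1-m$. All these draws are independent, and $S$ and $m$ are known. The data $\mathcal X$ consist of the observed values and their positions. Put

$$
s=S/D,\qquad d_D=pD,\qquad \Lambda_D=\alpha S(m)^2=NDp^2s^2 .
$$

Thus $\Lambda_D$ is the sample size divided by the critical sample size of Eq. (1). Let $R^2_{\rm opt}$ be the maximum of $\mathbb E(\hat{\mathbf a}^\top\mathbf a_0)^2$ over all unit vector estimators $\hat{\mathbf a}(\mathcal X)$. All limits are as $D\to\infty$.

The new effect is visible in the standardized sample covariances

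$$
c_{jk}=\frac1{\sqrt{Np^2}}\sum_{n:\ j,k\text{ observed}}x_{nj}x_{nk}\quad(j\ne k),\qquad
c_{jj}=\frac1{\sqrt{2Np}}\sum_{n:\ j\text{ observed}}(x_{nj}^2-1).\tag{2}
$$

Given $\mathbf v$, their means are $\sqrt{\Lambda_D/D}\,v_jv_k$ and $\sqrt{\Lambda_D/(2d_D)}\,v_j^2$. A single feature is observed far more often than a pair. For bounded $d_D$, the diagonal therefore partly reveals which loadings are large, although it says nothing about their signs.

This leads to a scalar problem. Let $v,Z,Z'$ be independent standard normal variables. Put $U_\gamma=\sqrt\gamma\,v^2+Z'$ for $\gamma<\infty$ and $U_\infty=|v|$, and define

$$
F_\gamma(r)=\mathbb E\big[\mathbb E[v\mid\sqrt r\,v+Z,\,U_\gamma]^2\big],\qquad
\kappa(\gamma)=\mathbb E\big[\mathbb E[v^2\mid U_\gamma]^2\big].
$$

The function $\kappa$ increases continuously from $\kappa(0)=1$ to $\kappa(\infty)=\mathbb Ev^4=3$.

**Theorem 1 (learning curve).** *Suppose $\alpha\to\infty$, $S=o(D)$, $\Lambda_D\to\Lambda\in(0,\infty)$ and $d_D\to d\in[0,\infty]$. Put $\gamma=\Lambda/(2d)$. Then*

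$$
R^2_{\rm opt}\to\begin{cases}0&\Lambda\kappa(\gamma)\le1,\\ \text{the unique }q>0\text{ with }q=F_\gamma(\Lambda q)&\Lambda\kappa(\gamma)>1.\end{cases}\tag{3}
$$

For $d=\infty$ we have $F_0(r)=r/(1+r)$, and Eq. (3) gives $(1-1/\Lambda)_+$. This is the limit of Eq. (1).

## 4 Design of a spectral estimator

Features with large observed variance should receive more weight. We achieve this by changing only the diagonal of the covariance matrix. For a function $g$, let $\hat{\mathbf a}_g$ be a unit eigenvector for the largest eigenvalue of the matrix $\mathbf H(\mathbf c)$ with entries

$$
H_{jk}=\sqrt{\Lambda/D}\;c_{jk}\quad(j\ne k),\qquad H_{jj}=-g(c_{jj}).\tag{4}
$$

Diagonal deletion is the choice $g=0$. We take $1/g(u)$ to be a smoothed and truncated multiple of $\mathbb E[v^2\mid U_\gamma=u]$, as specified in Appendix D.

## 5 Results

**The critical sample size.** By Theorem 1, learning starts at the unique solution $\Lambda_c(d)$ of

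$$
\Lambda\,\kappa\big(\Lambda/(2d)\big)=1.
$$

In particular, $\Lambda_c(\infty)=1$ and $\Lambda_c(0)=1/3$. The best linear estimate of $v^2$ from $U_\gamma$ gives $\kappa(\gamma)\ge1+4\gamma/(1+2\gamma)$. Hence, for $0<d<\infty$,

$$
\frac13<\Lambda_c(d)\le\frac{\sqrt{(d-1)^2+12d}-(d-1)}6<1 .\tag{5}
$$

For example, with two observed entries per sample on average, the critical sample size is at most two thirds of the prediction. With ten it is at most $87\%$.

**Limits to further improvement.** The following bounds place no condition on $\alpha$.

**Theorem 2 (lower bounds).**

*(a) If $S=o(D)$, $d_D\to d\in[0,\infty]$ and $\limsup\Lambda_D<\Lambda_c(d)$, then $R^2_{\rm opt}\to0$. In particular, this conclusion holds for every sequence of missing rates if $S=o(D)$ and $\limsup\Lambda_D<1/3$.*

*(b) For all $N,D,m,S$ with $\Lambda_D<1/9$,*
$$
R^2_{\rm opt}\le\sqrt{\frac3{D(1-9\Lambda_D)}} .
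$$

**Reaching the threshold with one eigenvector.**

**Theorem 3 (spectral estimator).** *Suppose $d_D\to d\in(0,\infty)$, $\Lambda_D\to\Lambda\in(0,\infty)$ and $\alpha\ge(\log D)^{13}$.*

*(a) If $\Lambda>\Lambda_c(d)$, there is a smooth bounded $g$, depending only on $\Lambda$ and $d$, such that $\liminf\mathbb E(\hat{\mathbf a}_g^\top\mathbf a_0)^2>0$.*

*(b) If $\Lambda<1$ and $g=0$, then $\mathbb E(\hat{\mathbf a}_g^\top\mathbf a_0)^2\to0$.*

Under these conditions, diagonal deletion fails throughout the interval $\Lambda_c(d)<\Lambda<1$, where learning is possible in polynomial time.

## 6 Discussion

In the regime of Theorem 1, the reduced signal-to-noise ratio gives the optimal threshold exactly when the number of observed entries per sample diverges. Otherwise the feature variances lower the threshold, by a factor that approaches the Gaussian kurtosis as $d\to0$. In that limit almost all nonempty samples contain a single entry. These samples contain no pair of features, yet they reveal the magnitudes of the loadings.

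The gain relies on knowing the noise variances and on the loadings having unequal magnitudes, as they do for a uniformly random direction. Two questions remain open. When $S$ is of order $D$, we have bounded the gain by nine but not by three. Also, Theorem 3 shows that the spectral estimator attains the optimal threshold, but does not show that it attains the optimal alignment above it.

## Appendix A: The scalar problem

**Lemma 1.** *For each $\gamma\in[0,\infty]$, the ratio $F_\gamma(r)/r$ is continuous and strictly decreasing on $(0,\infty)$, and tends to $\kappa(\gamma)$ as $r\downarrow0$.*

The first step of the proof is a single-spin form of the GHS inequality (Ellis et al., 1976). The second uses the radial law of three-dimensional Brownian motion with drift (Rogers and Pitman, 1981). Deshpande et al. (2017) treat the analogous function for a $\pm1$ prior.

*Proof.* Condition on $U_\gamma=u$, and let $\pi$ be the conditional law of $v$, which is symmetric. Given also $h=rv+\sqrt rZ$, the posterior mean of $v$ is $h\,\varphi(|h|,r)$, where

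$$
\varphi(h,r)=\frac{\int y\sinh(hy)\,e^{-ry^2/2}\,\pi(dy)}{h\int\cosh(hy)\,e^{-ry^2/2}\,\pi(dy)}.
$$

*Step 1: $\varphi$ is nonincreasing in $h>0$ and in $r$, and strictly decreasing in at least one of them.* For $\gamma=\infty$, this follows from $\varphi=u\tanh(hu)/h$.

For $\gamma<\infty$, the measure $e^{-ry^2/2}\pi(dy)$ has a density $f$ with

$$
-f'(y)/f(y)=y\,\omega(y),\qquad \omega(y)=2\gamma y^2+1+r-2\sqrt\gamma\,u.
$$

Integration by parts gives $h\int\cosh(hy)f=\int\omega(y)\,y\sinh(hy)f$. So $1/\varphi$ is the mean of $\omega$ under the law proportional to $y\sinh(hy)f(y)$. For $h'>h$, the ratio $\sinh(h'y)/\sinh(hy)$ increases with $|y|$. Since $\omega$ is nondecreasing in $|y|$, it follows that $1/\varphi$ is nondecreasing in $h$.

Next, $h\varphi$ is the mean of $|y|\tanh(h|y|)$ under the law proportional to $\cosh(hy)e^{-ry^2/2}\pi(dy)$. Increasing $r$ reweights this law by a strictly decreasing function of $|y|$. Hence $\varphi$ strictly decreases in $r$.

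*Step 2: a representation of $F_\gamma(r)/r$.* We have $F_\gamma(r)=\mathbb E[vh\,\varphi(|h|,r)]$. Let $\phi_r$ be the $\mathcal N(0,r)$ density. Given $v$ and $u$, the expectation equals

$$
|v|\int_0^\infty h\,\varphi(h,r)\,\big[\phi_r(h-r|v|)-\phi_r(h+r|v|)\big]\,dh .
$$

The bracket multiplied by $h/(r|v|)$ is the density of

$$
h_r=\sqrt r\,\big\|(\sqrt r\,v,0,0)+\mathbf Z\big\|,\qquad \mathbf Z\sim\mathcal N(0,\mathbf I_3).
$$

Therefore $F_\gamma(r)/r=\mathbb E[v^2\varphi(h_r,r)]$. A noncentral chi variable increases stochastically with its noncentrality, so $h_r$ is strictly stochastically increasing in $r$. Step 1 now gives strict monotonicity.

Finally, $\varphi\le\varphi(0+,0)=\mathbb E[v^2\mid U_\gamma]$. Dominated convergence gives continuity and the limit $\kappa(\gamma)$. ∎

For $\Lambda>0$ and $\varepsilon\ge0$, define

$$
I_\gamma(r)=I(v;\sqrt r\,v+Z\mid U_\gamma),\qquad \Psi(q)=I_\gamma(\Lambda q+\varepsilon)+\tfrac\Lambda4(1-q)^2 .
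$$

The I-MMSE identity (Guo et al., 2005) says that the derivative of the information in a Gaussian channel, with respect to its signal-to-noise ratio, is half the mean posterior variance. Thus

$$
\Psi'(q)=\tfrac\Lambda2\big(q-F_\gamma(\Lambda q+\varepsilon)\big).
$$

By Lemma 1, $F_\gamma(\Lambda q+\varepsilon)/q$ is strictly decreasing, and it is below one at $q=1$. Hence $\Psi$ has a unique minimizer $q(\Lambda,\gamma,\varepsilon)$ in $[0,1]$, and $\Psi'$ vanishes there. For $\varepsilon=0$ this minimizer is the right side of Eq. (3).

By uniqueness, the minimizer is continuous in $\Lambda$, $\varepsilon$ and finite $\gamma$. Martingale convergence gives $F_\gamma\uparrow F_\infty$, so also $q(\Lambda,\gamma,0)\uparrow q(\Lambda,\infty,0)$ as $\gamma\to\infty$.

## Appendix B: The learning curve in the limit of large data

For a random vector or matrix, $\operatorname{Var}$ denotes the sum of the variances of its entries. With $\Gamma=\mathbb E[\mathbf a_0\mathbf a_0^\top\mid\mathcal X]$, we have

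$$
R^2_{\rm opt}=\mathbb E\lambda_{\max}(\Gamma)\le(\mathbb E\|\Gamma\|_F^2)^{1/2}.\tag{6}
$$

### A Gaussian model

Consider the following observations, all with independent standard normal noise:

$$
\mathbf W_\Lambda=\big(\sqrt{\Lambda/D}\,v_jv_k+Z_{jk}\big)_{j<k},\quad
\mathbf U_\gamma=\big(\sqrt\gamma\,v_j^2+Z_j'\big)_j,\quad
\mathbf T_\varepsilon=\big(\sqrt\varepsilon\,v_j+Z_j\big)_j .
$$

Put $\mathbf U_\infty=(|v_j|)_j$. Two observations of the same type are equivalent to one whose parameter is the sum of theirs.

Corollary 1 of Reeves (2020) gives the limiting information for i.i.d. coordinates with finite fourth moment and coordinatewise side information. In our notation, for every $\gamma\in[0,\infty]$,

$$
\frac1DI(\mathbf v;\mathbf W_\Lambda,\mathbf T_\varepsilon\mid\mathbf U_\gamma)\to
J(\Lambda,\gamma,\varepsilon):=\min_{q\in[0,1]}\sup_{r\ge0}\Big\{I_\gamma(r+\varepsilon)+\tfrac\Lambda4(1-q^2)-\tfrac r2(1-q)\Big\}.
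$$

His model also includes diagonal entries of $\mathbf W_\Lambda$, which carry only $O(1)$ information.

At $r=\Lambda q$ the expression in braces equals $\Psi(q)$. When $q$ minimizes $\Psi$, this $r$ attains the supremum, because the expression is concave in $r$ and stationary there. Hence $J=\min\Psi$.

For finite $\gamma$, let $i=J+I(v;U_\gamma)$, the limiting information per coordinate in all three observations. Since the minimizer is unique, the envelope theorem shows that $i$ is continuously differentiable, with

$$
\partial_\Lambda i=\partial_\Lambda J=\tfrac14(1-q^2),\qquad\partial_\varepsilon i=\tfrac12(1-q),\qquad q=q(\Lambda,\gamma,\varepsilon).\tag{7}
$$

The formula for $\partial_\Lambda J$ also holds for $\gamma=\infty$.

### The information in one weak observation

**Lemma 2.** *There is an absolute constant $C$ such that the following hold in every dimension, whenever the moments on the right are finite.*

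*(i) If $\mathbf Z$ is standard normal and independent of $\zeta$, then*
$$0\le\tfrac12\operatorname{Var}\zeta-I(\zeta;\zeta+\mathbf Z)\le\tfrac14\mathbb E\|\zeta\|^4.$$

*(ii) If $\mathbf x\mid\theta\sim\mathcal N(0,\mathbf I+\theta\theta^\top)$, then*
$$\big|I(\theta;\mathbf x)-\tfrac14\operatorname{Var}(\theta\theta^\top)\big|\le C\,\mathbb E\|\theta\|^6.$$

*Proof.* (i) The information is $\frac12\int_0^1\mathrm{mmse}(t)\,dt$, with $\mathrm{mmse}(0)=\operatorname{Var}\zeta$. Moreover (Payaró and Palomar, 2009),

$$
\mathrm{mmse}'(t)=-\mathbb E\|\operatorname{Cov}(\zeta\mid\sqrt t\,\zeta+\mathbf Z)\|_F^2\in[-\mathbb E\|\zeta\|^4,0].
$$

(ii) Put $\Sigma=\mathbb E\theta\theta^\top$, so that $\operatorname{Var}(\theta\theta^\top)=\mathbb E\|\theta\|^4-\|\Sigma\|_F^2$. The Gaussian maximum entropy bound gives

$$
I(\theta;\mathbf x)\le\tfrac12\log\det(\mathbf I+\Sigma)-\tfrac12\mathbb E\log(1+\|\theta\|^2)
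\le\tfrac14\operatorname{Var}(\theta\theta^\top)+\tfrac16\operatorname{tr}\Sigma^3 ,
$$

and $\operatorname{tr}\Sigma^3\le\mathbb E\|\theta\|^6$.

For the lower bound, first assume $\|\theta\|^2\le1/4$. Let $L_\theta$ be the density of $\mathbf x\mid\theta$ relative to $\mathcal N(0,\mathbf I)$, and let $L$ be its average over $\theta$. Write $\mathbb E_0$ for expectation under $\mathcal N(0,\mathbf I)$. Then

$$
I(\theta;\mathbf x)=\tfrac12\mathbb E\big[\|\theta\|^2-\log(1+\|\theta\|^2)\big]-\mathbb E_0L\log L .
$$

The first term is at least $\frac14\mathbb E\|\theta\|^4-\frac16\mathbb E\|\theta\|^6$. For the second, use $y\log y\le(y-1)+\frac12(y-1)^2+\frac12|y-1|^3$. With $\theta'$ an independent copy of $\theta$, a Gaussian integral gives

$$
\mathbb E_0(L-1)^2=\mathbb E\big(1-(\theta^\top\theta')^2\big)^{-1/2}-1\le\tfrac12\|\Sigma\|_F^2+\mathbb E\|\theta\|^6 .
$$

With $t=\|\theta\|^2$ and $\xi=\theta^\top\mathbf x/\|\theta\|$, we have $L_\theta=(1+t)^{-1/2}e^{t\xi^2/(2+2t)}$. Differentiating in $t$ gives $|L_\theta-1|\le t(1+\xi^2)e^{\xi^2/10}$. By Jensen's inequality, $\mathbb E_0|L-1|^3\le C\mathbb E\|\theta\|^6$. This proves the bounded case.

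In general, let $B=\{\|\theta\|^2\le1/4\}$. The chain rule gives $I(\theta;\mathbf x)\ge\mathbb P(B)I(\theta;\mathbf x\mid B)$. Centering at $\mathbb E[\theta\theta^\top\mid B]$, or at zero if $\mathbb P(B)=0$, gives

$$
\operatorname{Var}(\theta\theta^\top)\le\mathbb P(B)\operatorname{Var}(\theta\theta^\top\mid B)+4\,\mathbb E[\|\theta\|^4;B^c].
$$

The last term is at most $16\,\mathbb E\|\theta\|^6$, so the bounded case completes the proof. ∎

### Replacing samples by Gaussian observations

To cover $d=0$ later, we allow slightly more general patterns. Let the observed sets of the samples be i.i.d. copies of a random set $M$, independent of the values. Suppose $\mathbb P(j\in M)=p_1$ and $\mathbb P(j,k\in M)=p_2$ for all $j\ne k$, and assume

$$
\alpha\to\infty,\quad NDp_2s^2\to\Lambda,\quad \tfrac12Np_1s^2\to\gamma<\infty,\quad Ns^3\,\mathbb E|M|^3=o(D).\tag{8}
$$

Under the hypotheses of Theorem 1 with $d>0$, these conditions hold with $\gamma=\Lambda/(2d)$. For the last one, note that $pS=\sqrt{\Lambda_D/\alpha}\to0$ and

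$$
\frac{Ns^3}D\,\mathbb E|M|^3\le\frac{Ns^3}D\big(Dp_1+3d_D^2+d_D^3\big)=s\,Np_1s^2+3s\Lambda_D+pS\Lambda_D\to0.\tag{9}
$$

Let $\zeta$ have coordinates $s\sqrt{p_2}\,v_jv_k$ for $j<k$ and $s\sqrt{p_1/2}\,v_j^2$. Let $\mathcal S$ be any side information that is independent of a new sample given $\mathbf v$. Apply Lemma 2(ii) to $\theta=\sqrt s\,\mathbf v_M$, conditionally on $M$ and $\mathcal S$, and average. Since $\mathbb E\|\theta\|^6\le15s^3\mathbb E|M|^3$,

$$
I(\mathbf v;\text{new sample}\mid\mathcal S)=\tfrac12\mathbb E\operatorname{Var}(\zeta\mid\mathcal S)+o(D/N),\tag{10}
$$

uniformly in $\mathcal S$. By Lemma 2(i), the same formula holds for $I(\mathbf v;\zeta+\mathbf Z\mid\mathcal S)$, because $\mathbb E\|\zeta\|^4=O(D^2/N^2)$.

We may therefore replace the samples one at a time by observations $\zeta+\mathbf Z$. By the chain rule, the total information changes by $o(D)$, also in the presence of side information. The new observations combine into one $\mathbf W$ and one $\mathbf U$. Replacing their parameters by the limits costs $o(D)$, by Lemma 2(i). If $\mathcal X_\tau$ denotes the first $\lfloor\tau N\rfloor$ samples, with $0<\tau\le1$, we obtain

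$$
\frac1DI(\mathbf v;\mathcal X_\tau,\mathbf W_t,\mathbf U_{t'},\mathbf T_\varepsilon)\to i(\tau\Lambda+t,\ \tau\gamma+t',\ \varepsilon).\tag{11}
$$

### Proof of Theorem 1

Assume first that (8) holds. Write $q_\varepsilon=q(\Lambda,\gamma,\varepsilon)$ and $\Gamma_\varepsilon=\mathbb E[\mathbf a_0\mathbf a_0^\top\mid\mathcal X,\mathbf T_\varepsilon]$. Define

$$
V_1(\varepsilon)=\frac2{D^2}\sum_{j<k}\mathbb E\operatorname{Var}(v_jv_k\mid\mathcal X,\mathbf T_\varepsilon),\qquad
V_2=\frac1D\sum_j\mathbb E\operatorname{Var}(v_j^2\mid\mathcal X).
$$

Note that $V_1(\varepsilon)=1-\mathbb E\|\Gamma_\varepsilon\|_F^2+O(1/D)$.

*Upper bound.* Lemma 2(i) gives

$$
I(\mathbf v;\mathbf W_t\mid\mathcal X,\mathbf T_\varepsilon)\le\tfrac14DtV_1(\varepsilon),\qquad I(\mathbf v;\mathbf U_t\mid\mathcal X)\le\tfrac12DtV_2.
$$

Use Eq. (11) and let $t\downarrow0$. By Eq. (7),

$$
\liminf V_1(\varepsilon)\ge1-q_\varepsilon^2,\qquad\liminf V_2\ge2\,\partial_\gamma i(\Lambda,\gamma,0).\tag{12}
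$$

Together with Eq. (6), this shows $\limsup R^2_{\rm opt}\le q_0$.

*Lower bound.* By Eq. (10), an additional sample given $\mathcal X$ carries information

$$
\frac DN\Big(\tfrac\Lambda4V_1(0)+\tfrac\gamma2V_2+o(1)\Big).
$$

The samples are i.i.d. given $\mathbf v$, so their successive information increments are nonincreasing. Compare with the average increment between samples $\lfloor\tau N\rfloor$ and $N$, use Eq. (11), and let $\tau\uparrow1$. This gives

$$
\limsup\Big(\tfrac\Lambda4V_1(0)+\tfrac\gamma2V_2\Big)\le\tfrac\Lambda4(1-q_0^2)+\gamma\,\partial_\gamma i(\Lambda,\gamma,0).
$$

In view of Eq. (12), we conclude that $\mathbb E\|\Gamma\|_F^2\to q_0^2$.

It remains to show that this mass lies in one eigenvalue. For $\varepsilon>0$ put $\mu=\mathbb E[\mathbf a_0\mid\mathcal X,\mathbf T_\varepsilon]$. The function $\varepsilon\mapsto I(\mathbf v;\mathcal X,\mathbf T_\varepsilon)/D$ is concave, with derivative $\frac12(1-\mathbb E\|\mu\|^2)$. Its limit is differentiable, so the derivatives converge and $\mathbb E\|\mu\|^2\to q_\varepsilon$. Since $\Gamma=\mathbb E[\Gamma_\varepsilon\mid\mathcal X]$,

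$$
\mathbb E\|\Gamma_\varepsilon-\Gamma\|_F^2=\mathbb E\|\Gamma_\varepsilon\|_F^2-\mathbb E\|\Gamma\|_F^2\le q_\varepsilon^2-q_0^2+o(1).
$$

Using $\Gamma_\varepsilon\succeq\mu\mu^\top$, we get

$$
\liminf\mathbb E\lambda_{\max}(\Gamma)\ge q_\varepsilon-\sqrt{q_\varepsilon^2-q_0^2}.
$$

Letting $\varepsilon\downarrow0$ proves $R^2_{\rm opt}\to q_0$ under (8). This covers all $d>0$.

*The case $d=0$.* Form $\mathcal X'$ by independently erasing, with a chosen probability, each sample that has exactly one observed entry. Then $p_2=p^2$, while $p_1$ can take any value between $p\,d_D$ and $p$. Eq. (9) still applies. Hence (8) can be arranged with any finite $\gamma>\Lambda/2$. It follows that

$$
\liminf R^2_{\rm opt}\ge\sup_{\gamma<\infty}q(\Lambda,\gamma,0)=q(\Lambda,\infty,0).
$$

For the converse, reveal $\mathbf U_\infty$. This can only increase $\mathbb E\|\Gamma\|_F^2$. The likelihood of a sample with one entry depends only on $\mathbf U_\infty$, so $\mathcal X$ and $\mathcal X'$ now give the same posterior. The replacement argument, with $\mathbf U_\infty$ included in the side information, yields

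$$
\frac1DI(\mathbf v;\mathbf W_t\mid\mathcal X',\mathbf U_\infty)\to J(\Lambda+t,\infty,0)-J(\Lambda,\infty,0).
$$

The argument for Eq. (12) now gives $\limsup R^2_{\rm opt}\le q(\Lambda,\infty,0)$. ∎

## Appendix C: Lower bounds for arbitrary aspect ratio

### Proof of Theorem 2(b)

We use the information-percolation bound of Abbe and Boix (2018). Suppose the vertices of a graph carry independent uniform signs $\sigma$, and each edge independently carries an observation of the product of its two signs through a symmetric channel. Open each edge independently, with probability equal to the second moment of the posterior mean of that product given its own observation. Then $\mathbb E\big[\mathbb E[\sigma_j\sigma_k\mid\text{all observations}]^2\big]$ is at most the probability that an open path joins $j$ and $k$.

Reveal all $|v_j|$ and $|z_n|$. What remains is such a model on the complete bipartite graph of samples and features. With $r=sz_n^2v_j^2$ and $h=r+\sqrt rZ$, the edge $(n,j)$ is open with probability

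$$
p\,\mathbb E\tanh^2h\le p\,\mathbb E[h\tanh h]=pr .
$$

For $j\ne k$, Jensen's inequality gives $D^2\,\mathbb E\Gamma_{jk}^2\le\mathbb E[v_j^2v_k^2\,\mathbf 1\{j\leftrightarrow k\}]$.

There are at most $N^\ell D^{\ell-1}$ simple paths from $j$ to $k$ through $\ell$ samples. In the union bound, each of the $2\ell+1$ vertices of such a path contributes a Gaussian fourth moment, which is $3$. The diagonal of $\Gamma$ contributes at most $3/D$. Hence

$$
\mathbb E\|\Gamma\|_F^2\le\frac3D+\sum_{\ell\ge1}N^\ell D^{\ell-1}(ps)^{2\ell}3^{2\ell+1}=\frac3{D(1-9\Lambda_D)} .
$$

Eq. (6) completes the proof. ∎

### Proof of Theorem 2(a)

Pass to a subsequence along which $\Lambda_D\to\Lambda$ and $pS\to b\in[0,\infty]$. By part (b) we may assume $\Lambda>0$.

*Case $b=0$.* Then $\alpha\to\infty$, and Theorem 1 applies.

*Case $b=\infty$.* Reveal all $z_n$. The posterior coordinates of $\mathbf v$ are then independent, with variances at most one. Their means have second moment at most $Nps=\Lambda_D/(pS)$. Thus $R^2_{\rm opt}\le\Lambda_D/(pS)+1/D\to0$.

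*Case $0<b<\infty$.* Here $d_D=pS/s\to\infty$, so $\Lambda<1$. Let $\mathcal X^\circ$ be complete data at signal-to-noise ratio $pS$, with the same $\mathbf z$ and $\mathbf v$ and independent noise. By Lemma 2(i), given any side information $\mathcal S$, entry $(n,j)$ of either data set carries information

$$
\tfrac12ps\,\mathbb E\operatorname{Var}(z_nv_j\mid\mathcal S)+O(ps^2)
$$

about $(\mathbf z,\mathbf v)$. Replacing all entries changes the total information by $O(NDps^2)=O(D/d_D)=o(D)$.

Let $\mathcal Y$ consist of $n'=\lfloor\delta D\rfloor$ further complete samples at signal-to-noise ratio $pS$, where $\delta>0$ and $\Lambda+\delta b^2<1$. Applying the replacement with and without $\mathcal Y$ gives

$$
I(\mathbf v;\mathcal Y\mid\mathcal X)=I(\mathbf v;\mathcal Y\mid\mathcal X^\circ)+o(D).
$$

If $nb^2/D$ converges to a limit in $(0,1)$, then $n$ complete samples carry information $\frac n2(b-\log(1+b))+o(D)$ about $\mathbf v$. This is the subcritical Gaussian case of the formula of Miolane (2017). Consequently,

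$$
I(\mathbf v;\mathcal Y\mid\mathcal X)=\tfrac{n'}2\big(b-\log(1+b)\big)+o(D).
$$

On the other hand, subadditivity and the maximum entropy bound give

$$
I(\mathbf v;\mathcal Y\mid\mathcal X)\le\tfrac{n'}2\big(\mathbb E\log\det(\mathbf I+b\Gamma)-\log(1+b)+o(1)\big).
$$

Put $\chi(x)=bx-\log(1+bx)$, which is convex and positive for $x>0$. We have $\log\det(\mathbf I+b\Gamma)\le b\operatorname{tr}\Gamma-\chi(\lambda_{\max}(\Gamma))$ and $\mathbb E\operatorname{tr}\Gamma=1$. The last two displays and Jensen's inequality give $\chi(R^2_{\rm opt})\to0$. Hence $R^2_{\rm opt}\to0$.

The final assertion of part (a) follows by passing to subsequences on which $d_D$ converges in $[0,\infty]$. ∎

## Appendix D: Analysis of the spectral estimator

Given $\mathbf v$, let $\mathbf c^\circ=(c^\circ_{jk})_{j\le k}$ be Gaussian with the same mean as $\mathbf c$ and identity covariance. We compare $\mathbf c$ with $\mathbf c^\circ$ by Lindeberg's method. This takes care of the dependence between the diagonal and off-diagonal entries of $\mathbf H(\mathbf c)$.

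**Lemma 3.** *Assume the conditions of Theorem 3, and let $g$ have three bounded derivatives. Uniformly over $\mathbf v$ with $\max_jv_j^2\le\ell:=4\log D$ and over symmetric matrices $\mathbf B$,*

$$
\mathbb E[\lambda_{\max}(\mathbf H(\mathbf c)+\mathbf B)\mid\mathbf v]-\mathbb E[\lambda_{\max}(\mathbf H(\mathbf c^\circ)+\mathbf B)\mid\mathbf v]\to0 .
$$

*Proof.* For large $D$ we have $s=\sqrt{\Lambda_D/\alpha}/d_D\le(\log D)^{-6}$. Also $Nps^2=O(1)$ and $Ns^2=O(D)$. Put $\beta=(\log D)^2$ and

$$
\Phi(\mathbf c)=\beta^{-1}\log\operatorname{tr}e^{\mathbf K},\qquad\mathbf K=\beta(\mathbf H(\mathbf c)+\mathbf B).
$$

This is within $1/\log D$ of the largest eigenvalue. For an increment $\xi$ of $\mathbf c$, use the norm

$$
|\xi|_*=D^{-1/2}\|\operatorname{offdiag}\xi\|_{\rm op}+\max_j|\xi_{jj}|.
$$

The function $\Phi$ is $O(1)$-Lipschitz in this norm.

*Derivative bounds.* Fix a base point $\mathbf c$ and a set $M$ of coordinates. Let $\mathbf P$ be the projection onto $M$, and put $\pi_M=\operatorname{tr}(\mathbf Pe^{\mathbf K})/\operatorname{tr}e^{\mathbf K}$. For $0<t\le1$, Jensen's inequality in an eigenbasis of $\mathbf Pe^{t\mathbf K}\mathbf P$ gives

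$$
\operatorname{tr}\big[(\mathbf Pe^{t\mathbf K}\mathbf P)^{1/t}\big]\le\operatorname{tr}(\mathbf Pe^{\mathbf K}).
$$

For symmetric $\mathbf E=\mathbf{PEP}$, expand $\operatorname{tr}e^{\mathbf K+\mathbf E}$ in its Dyson series. The term of order $k\ge1$ is the integral of $\operatorname{tr}(e^{t_0\mathbf K}\mathbf Ee^{t_1\mathbf K}\cdots\mathbf Ee^{t_k\mathbf K})$ over the simplex $\sum t_i=1$, which has volume $1/k!$. Merge the first and last exponentials and apply Hölder's inequality for Schatten norms. After division by $\operatorname{tr}e^{\mathbf K}$, this term is a $k$-linear form of norm at most $\pi_M/k!$.

Moreover, $\operatorname{tr}e^{\mathbf K+\mathbf E}\ge e^{-\|\mathbf E\|}\operatorname{tr}e^{\mathbf K}$. So the first three derivatives of $\mathbf E\mapsto\log\operatorname{tr}e^{\mathbf K+\mathbf E}$ are $O(\pi_M)$ on any fixed ball.

By the chain rule, for increments supported on $M\times M$, the $k$th derivative of $\xi\mapsto\Phi(\mathbf c+\xi)$ is $O(\beta^{k-1}\pi_M)$ on the ball $|\xi|_*\le1/\beta$, for $k=1,2,3$. Outside this ball we use the Lipschitz bound. The remainder of the second order Taylor expansion is therefore

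$$
O\big(\beta^2\pi_M|\xi|_*^3+\beta|\xi|_*^2\,\mathbf 1\{\beta|\xi|_*>1\}\big).\tag{13}
$$

*Replacement.* Given $\mathbf v$, the vector $\mathbf c$ is a sum of $N$ i.i.d. increments $\xi$, one per sample. Likewise $\mathbf c^\circ$ is a sum of $N$ increments $\mathbb E\xi+N^{-1/2}\mathbf Z$. It suffices to show that, for either kind of increment added to a fixed base point, the mean of $\Phi$ is

$$
\Phi+\Phi'[\mathbb E\xi]+\tfrac1{2N}\mathbb E\Phi''[\mathbf Z,\mathbf Z]+o(1/N),\tag{14}
$$

uniformly in the base point.

Consider a sample with observed set $M$, latent variable $z$ and noise $\mathbf e$. Let $\xi^0$ be the increment computed from $\mathbf e_M$ alone. By Eq. (2), $\xi^0$ has mean zero and covariance $\mathbf I/N$. Put $X=1+\|\mathbf e_M\|^2+|M|z^2$. Since $s\ell\le1$,

$$
|\xi|_*+|\xi^0|_*=O(sX),\qquad|\xi-\xi^0|_*=O(s\sqrt{s\ell}\,X).
$$

The size $|M|$ is binomial with bounded mean. Hence $\mathbb P(X>t)=O(e^{-\delta\sqrt t})$ for some $\delta>0$, also conditionally on $j\in M$. Since $\pi_M=\sum_{j\in M}\pi_{\{j\}}$ and $\sum_j\pi_{\{j\}}=1$, we get $\mathbb E[\pi_MX^3]=O(p)$.

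Replace $\Phi''[\xi,\xi]$ by $\Phi''[\xi^0,\xi^0]$ and apply Eq. (13). Then $N$ times the error in Eq. (14) is

$$
O\Big(\beta\sqrt{s\ell}+\beta^2s+\beta De^{-\delta'(\beta s)^{-1/2}}\Big)
$$

for some $\delta'>0$. This tends to zero because $s\le(\log D)^{-6}$.

For a Gaussian increment, take $M=\{1,\dots,D\}$. We have $|\mathbb E\xi|_*=O(\ell/N)$ and $\mathbb E|\mathbf Z|_*^3=O(\ell^{3/2})$. So $N$ times the error is $O(\beta^2\ell^{3/2}N^{-1/2})=o(1)$. ∎

### Proof of Theorem 3

(a) Put $\gamma=\Lambda/(2d)$ and $w(u)=\mathbb E[v^2\mid U_\gamma=u]$. Then $\mathbb E[v^2w(U_\gamma)]=\mathbb Ew(U_\gamma)^2=\kappa(\gamma)$, and $\Lambda\kappa(\gamma)>1$. The function $\psi=(\Lambda\kappa(\gamma))^{-3/4}w$ therefore satisfies

$$
\Lambda\,\mathbb E[v^2\psi(U_\gamma)]>1>\Lambda\,\mathbb E\psi(U_\gamma)^2 .\tag{15}
$$

Approximate $\psi$ in mean square by a positive constant plus a nonnegative smooth function of compact support, closely enough to preserve Eq. (15). Call the approximation $\psi$, and set $g=1/\psi$.

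Up to $o_{\mathbb P}(1)$ in operator norm,

$$
\mathbf H(\mathbf c^\circ)=\Lambda\mathbf a_0\mathbf a_0^\top+\mathbf A+\sqrt\Lambda\,\mathbf G,\qquad\mathbf A=-\operatorname{diag}(g_j),\quad g_j=g(c^\circ_{jj}).
$$

Here $\mathbf G$ is a GOE matrix with off-diagonal variance $1/D$, independent of $(\mathbf v,\mathbf A)$. Corollary 2.3 of Bandeira et al. (2024), together with Lehner's formula (their Eq. (1.6)), gives uniformly in symmetric $\mathbf B$

$$
\lambda_{\max}(\mathbf B+\sqrt\Lambda\,\mathbf G)=\inf_{\mathbf Y\succ0}\lambda_{\max}\Big(\mathbf B+\mathbf Y^{-1}+\tfrac\Lambda D\big((\operatorname{tr}\mathbf Y)\mathbf I+\mathbf Y\big)\Big)+o_{\mathbb P}(1).\tag{16}
$$

Let $f(\omega)=\omega+\Lambda\,\mathbb E(\omega+g(U_\gamma))^{-1}$. By Eq. (15), $f'(0)>0$. Choose $0<\eta<\inf g$ with $f(-\eta)<f(0)$. For $\mathbf B=\mathbf A$, the choice $\mathbf Y=\operatorname{diag}((g_j-\eta)^{-1})$ bounds Eq. (16) above by $f(-\eta)+o_{\mathbb P}(1)$.

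Now take $\mathbf B=\mathbf A+\Lambda\mathbf a_0\mathbf a_0^\top$. The vector with entries $y_j=v_j/g_j$ satisfies

$$
\mathbf y^\top\mathbf B\mathbf y/D\to\Lambda(\mathbb Ev^2\psi)^2-\mathbb Ev^2\psi>0
$$

in probability. So $\lambda_{\max}(\mathbf B)>0$ with probability tending to one. On this event, for any $\mathbf Y\succ0$, the number $\omega=\lambda_{\max}(\mathbf B+\mathbf Y^{-1})$ is positive and $\mathbf Y\succeq(\omega\mathbf I-\mathbf A)^{-1}$. The objective in Eq. (16) is then at least

$$
\omega+\frac\Lambda D\sum_j(\omega+g_j)^{-1}.
$$

This is convex in $\omega$, and its value and slope at zero converge to $f(0)$ and $f'(0)>0$. Hence Eq. (16) is at least $f(0)-o_{\mathbb P}(1)$.

By the variational characterization of the largest eigenvalue,

$$
\Lambda(\hat{\mathbf a}_g^\top\mathbf a_0)^2\ge\lambda_{\max}(\mathbf H(\mathbf c))-\lambda_{\max}(\mathbf H(\mathbf c)-\Lambda\mathbf a_0\mathbf a_0^\top).
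$$

The right side lies in $[0,\Lambda\|\mathbf a_0\|^2]$, and the condition on $\mathbf v$ in Lemma 3 holds with probability $1-O(1/D)$. We may therefore replace $\mathbf c$ by $\mathbf c^\circ$ in its expectation. This gives

$$
\liminf\mathbb E(\hat{\mathbf a}_g^\top\mathbf a_0)^2\ge\big(f(0)-f(-\eta)\big)/\Lambda>0 .
$$

(b) Let $g=0$, and choose $t>0$ with $\Lambda+t<\sqrt\Lambda$. Then

$$
t(\hat{\mathbf a}_g^\top\mathbf a_0)^2\le\lambda_{\max}(\mathbf H(\mathbf c)+t\mathbf a_0\mathbf a_0^\top)-\lambda_{\max}(\mathbf H(\mathbf c))\le t\|\mathbf a_0\|^2 .
$$

With $\mathbf c^\circ$ in place of $\mathbf c$, both matrices are, up to negligible terms, $\sqrt\Lambda\,\mathbf G$ plus a spike of strength below $\sqrt\Lambda$. Both largest eigenvalues therefore tend to $2\sqrt\Lambda$ in probability (see Bandeira et al., 2024, Theorem 3.1). Lemma 3 and uniform integrability of $\|\mathbf a_0\|^2$ complete the proof. ∎
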